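# Counting directions of dependence: exact studentization and optimal inference for effective rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hilbert–Schmidt independence criterion (HSIC) measures the amount of dependence between two variables. The effective rank of the kernel cross-covariance operator measures the number of directions that carry it. This rank is undefined at independence and has zero derivative when the nonzero singular values are equal, so the delta method fails.

We construct randomized confidence sets for it with coverage exactly $1-\alpha$ for every distribution, every pair of bounded kernels, and every sample size. For $p$ standardized features on each side and $n\ge p\log^3n$, we bound their accuracy as a function of the spectrum. We also prove a matching lower bound, spectrum by spectrum, for all valid confidence sets. In particular, $d$ equally strong directions can be counted with $\sqrt d$ times fewer observations than are needed to estimate them.

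The construction rests on a general theorem for bounded U-statistics. Divide the statistic on one part of the sample by a norm of the subset margins of the other part, and average over all splits. The result is bounded by a constant depending only on the order of the kernel. This gives exactly uniform p-values under any degeneracy and in any dimension.

## 1. Introduction

Kernel measures of dependence summarize a single operator. Let $(X_i,Y_i)$, $i\in[n]=\{1,\ldots,n\}$, be independent copies of $(X,Y)$. Let $\phi$ and $\psi$ be bounded measurable feature maps into separable Hilbert spaces, with centered versions $\phi_c$ and $\psi_c$. The cross-covariance operator
$$C=\mathbb E\{\phi_c(X)\otimes\psi_c(Y)\}$$
has singular values $s_1\ge s_2\ge\cdots$, and HSIC is $H=\sum_js_j^2$ [7].

Zhang [23] identifies U-centering with an analysis of variance on subsets of sample labels. That paper obtains an unbiased estimator of $\sum_js_j^4$ and proposes the effective rank
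$$d=H^2\Big/\sum_js_j^4$$
as a count of dependence directions. It leaves inference for $d$ open, because the ratio is $0/0$ at independence and its gradient vanishes at equal nonzero singular values. It also stresses a broader gap: exact variance formulas give no reference distribution. Exact calibration there comes from permutations, and so requires independence or homogeneity.

The two difficulties are related. As in Fieller's method [5], the statement $d=t$ can be written as
$$H^2-t\sum_js_j^4=0 .$$
The left side is the mean of a U-statistic. No evident permutation symmetry expresses this hypothesis. Depending on the unknown spectrum, the linear, quadratic, or quartic term in the estimation error may dominate.

We calibrate such a statistic without approximating its distribution. The tool is the sum of squares of all margins of the kernel array, which are the quantities used for fast computation in [23]. Studentizing with margins from an independent part of the sample preserves a zero mean exactly. We prove that averaging over splits also makes the statistic bounded. A bounded statistic with mean zero can then be turned into an exact test.

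For $p$ standardized features on each side, the resulting confidence sets for $d$ have relative accuracy
$$\sqrt{\frac v{nH}}+\frac{(1+u)p}{nH}+d\Big(\frac p{nH}\Big)^2. \tag{1.1}$$
Here $v$ measures the inequality of the nonzero singular values, and $u$ measures the prominence of the largest. Both are defined in Section 4. No term in (1.1) can be improved, even by a conservative procedure.

Unbiased estimation of covariance spectral moments in high dimension was developed by Kong and Valiant [11]. Thépaut and Verzelen [20] give minimax point estimators of Schatten norms and effective ranks for a matrix observed in white noise. Our sample-size threshold parallels their rate for even Schatten norms, and the thresholds for integer-order Rényi entropy in [1]. Martinez-Taboada and Ramdas [14] give conservative intervals of width $O(n^{-1/2})$ for a trace-to-operator-norm ratio.

For U-statistics, empirical Bernstein bounds give conservative finite-sample intervals [17]. Incomplete U-statistics are asymptotically valid at singular points, but fluctuate there on the scale $n^{-1/2}$ [19]. Asymptotic inference under degeneracy is also studied in [10, 12], and [10] uses sample splitting for this purpose. The algebraic study of exactly similar tests goes back to Linnik [13], and McCormack [15] characterizes the existence of unbiased tests in multinomial models. Our aim is exactness together with optimal accuracy, with constants that do not depend on the dimension.

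The paper establishes four results.

- Every bounded U-statistic has a bounded studentization whose mean is a positive multiple of the parameter.
- This gives an exactly uniform p-value. Its resolution is the standard deviation of the U-statistic plus the effect of added observations. For irreducible multinomial hypotheses, no exact test can improve on the standard deviation.
- Effective ranks of every integer order $m\ge2$ have exact confidence sets, with explicit accuracy near independence and at equal singular values.
- For standardized features, this accuracy is optimal at every spectrum with $s_1\le1/2$.

Section 2 constructs the studentized statistic, and Section 3 derives exact tests. Section 4 treats effective rank. The longer proofs appear in the appendices. We write $\lesssim$ for inequality up to a constant depending only on the order of the kernel and, where present, on the constant $B$ in (4.3).

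## 2. Bounded studentization by subset margins

### 2.1 Margins and added observations

Let $Z_1,\ldots,Z_b$ be i.i.d. with law $P$ on $\mathcal Z$. Let $h:\mathcal Z^r\to\mathbb R$ be bounded, measurable, and symmetric. Write $\theta=\theta(P)$ for its mean, $h_j$ for its Hoeffding components, and $U_b$ for its U-statistic. By [8],
$$\operatorname{Var}(U_b)=\sum_{j=1}^r\binom rj^2\binom bj^{-1}\mathbb Eh_j^2. \tag{2.1}$$

For $J\subseteq A\subseteq[b]$, define the margins of the kernel array on $A$, and their sum of squares, by
$$S_h(A;J)=\sum_{J\subseteq I\subseteq A,\ |I|=r}h(Z_I),\qquad Q_h(A)=\sum_{J\subseteq A}S_h(A;J)^2 .$$
The grand sum is $S_h(A)=S_h(A;\varnothing)$. A kernel of order zero is a constant, for which $Q_h=h^2$.

Let $A'$ be a uniformly random subset of $A$. Put $\xi_i=1$ for $i\in A'$ and $\xi_i=-1$ otherwise, and write $\xi_J=\prod_{i\in J}\xi_i$. Expanding $\prod_{i\in I}(1+\xi_i)/2$ gives $S_h(A')=2^{-r}\sum_JS_h(A;J)\xi_J$. Hence, with the data held fixed,
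$$Q_h(A)=4^r\,\mathbb E_{A'}S_h(A')^2. \tag{2.2}$$

A procedure valid for every $P$ must allow for points too rare to appear in the sample [2]. For $\zeta\in\mathcal Z^j$, let $h^\zeta=h(\zeta,\cdot)$, which is a kernel of order $r-j$. Set
$$\rho_h^+(A)=\max_{1\le j\le r}\ \sup_{\zeta\in\mathcal Z^j}Q_{h^\zeta}(A)^{1/2},\qquad
\rho_h(A)=\max\{Q_h(A)^{1/2},\rho_h^+(A)\}.$$
Both are norms in $h$, and both are at least $\sup|h|$. We assume that the suprema are measurable. This holds when $h$ is continuous on a separable metric space, as in Section 4.

The next lemma says that a random half of the sample rarely understates the scale by much. It holds for arbitrary fixed data.

**Lemma 2.1 (Scale of a random half).** There is a constant $K_r$, depending only on $r$, such that for every $h\not\equiv0$ and every sample,
$$2^{-b}\sum_{A\subseteq[b]}\rho_h(A)^{-2}\le K_r\,\rho_h([b])^{-2}.$$

Appendix A contains the proof.

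### 2.2 The studentized statistic

Define
$$T_b=K_r^{-1/2}\,2^{-b}\sum_{A\subseteq[b]}\frac{S_h([b]\setminus A)}{\rho_h(A)},$$
with $T_b=0$ if $h\equiv0$. Let $\omega_b$ be the smallest $x$ such that $\mathbb P\{\rho_h^+(A)\le b^rx\}\ge1/2$ for all $A\subseteq[b]$. Put
$$\sigma_b=\operatorname{sd}(U_b)+\omega_b .$$
The term $\omega_b$ measures the largest effect of adding observations to a typical sample. By (2.2) it is at most $2^r\sup|h|/b$, and it can be far smaller.

**Theorem 2.2 (Bounded studentization).** For every sample, $|T_b|\le1$. If $b\ge2r$ and $h\not\equiv0$, then for every $P$,
$$\mathbb ET_b=\lambda\theta,\qquad \lambda\ge\frac{c_r}{|\theta|+\sigma_b},$$
where $c_r\in(0,1]$ depends only on $r$.

*Proof.* The Cauchy–Schwarz inequality, (2.2), and Lemma 2.1 give
$$T_b^2\le4^{-r}Q_h([b])/\rho_h([b])^2\le1 .$$
For fixed $A$, the numerator and denominator are independent. Thus $\mathbb ET_b=\lambda\theta$, where
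$$\lambda=K_r^{-1/2}\,2^{-b}\sum_A\binom{b-|A|}r\,\mathbb E\rho_h(A)^{-1}.$$

By (2.1), $\mathbb ES_h(A)^2$ is nondecreasing in $|A|$. Therefore (2.2) yields
$$\mathbb EQ_h(A)\le4^rb^{2r}\{\theta^2+\operatorname{Var}(U_b)\}. \tag{2.3}$$
By Markov's inequality and the definition of $\omega_b$, we have $\rho_h(A)\le2^{r+1}b^r(|\theta|+\sigma_b)$ with probability at least $1/4$. At least half of the subsets have $|A|\le b/2$, and for these the binomial coefficient is at least $(b/2r)^r$. The lower bound on $\lambda$ follows. ∎

## 3. Exact tests for the mean of a U-statistic

### 3.1 An exactly uniform p-value

We combine independent studentized statistics through a bounded martingale, in the spirit of testing by betting [22].

From $n$ observations, form disjoint blocks of sizes $b_l=\lfloor n/(2l^2)\rfloor$. Keep the blocks $l=1,\ldots,L$ with $b_l\ge2r$, and let $T^{(l)}$ be the studentized statistic of block $l$. With $c_*=c_r/8$, define
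$$\Psi_l(x)=x+c_*T^{(l)}x(1-x),\qquad \Psi=\Psi_L\circ\cdots\circ\Psi_1 .$$
Each of these maps is an increasing bijection of $[0,1]$. If $L=0$, then $\Psi$ is the identity. Let $V$ be uniform on $[0,1]$ and independent of the data, and set
$$\pi=\Psi^{-1}(V).$$

**Theorem 3.1 (Exact calibration).** The following hold for every $n$, $h$, and $P$.

1. If $\theta=0$, then $\pi$ is uniform. It is stochastically smaller than uniform if $\theta\ge0$, and stochastically larger if $\theta\le0$.
2. If $\theta\ne0$ and $\sigma_{b_l}\le|\theta|$ for all $l\le L_0$, where $L_0\le L$, then for $0<\alpha<1$,
$$\mathbb P(\alpha/2<\pi<1-\alpha/2)\le(2/\alpha)\exp(-2c_*^2L_0).$$

*Proof.* Fix $x_0\in(0,1)$ and put $x_l=\Psi_l(x_{l-1})$. Then $\mathbb P(\pi\le x_0)=\mathbb Ex_L$. By Theorem 2.2, the conditional mean of each increment has the sign of $\theta$. This proves part 1.

For part 2, suppose $\theta>0$ and take $x_0=\alpha/2$. The odds $O_l=(1-x_l)/x_l$ satisfy
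$$\frac{O_l}{O_{l-1}}=1-\frac{c_*T^{(l)}}{1+c_*(1-x_{l-1})T^{(l)}}\le1-c_*T^{(l)}+2c_*^2 .$$
For $l\le L_0$, Theorem 2.2 gives $\mathbb ET^{(l)}\ge c_r/2=4c_*$. Since $(x_l)$ is a submartingale,
$$\mathbb P(\pi>\alpha/2)\le1-\mathbb Ex_{L_0}\le\mathbb EO_{L_0}\le(2/\alpha)(1-2c_*^2)^{L_0}.$$
The case $\theta<0$ follows on replacing $x$ by $1-x$. ∎

Applying the theorem to the kernels $h-t$ gives an exact confidence set for $\theta$. Randomization is needed only for equality in the level. Taking $V=1/2$ and halving $\alpha$ gives a nonrandomized test of level at most $\alpha$, by Markov's inequality. That test satisfies part 2 with $8/\alpha$ in place of $2/\alpha$.

### 3.2 The standard deviation cannot be improved

When $\mathcal Z$ is finite, $\theta(P)$ is a polynomial on the affine hull of the probability simplex.

**Proposition 3.2.** Let $\mathcal Z$ be finite and $n\ge r$. Suppose that $\theta$ is irreducible and takes both signs on the simplex. If a test has power $\beta(P)=\alpha$ whenever $\theta(P)=0$, then for every $P$ with $\theta(P)\ne0$,
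$$|\beta(P)-\alpha|\lesssim\frac{|\theta(P)|}{|\theta(P)|+\operatorname{sd}_P(U_n)} .$$
The constant depends only on $r$, and not on the size of $\mathcal Z$.

See Appendix B for the proof. For such hypotheses, the multiplier in Theorem 2.2 therefore has the best possible order wherever $\omega_b\lesssim\operatorname{sd}(U_b)$.

## 4. Confidence sets for effective rank

### 4.1 Spectral quantities and the kernel

Fix an integer $m\ge2$. For $C\ne0$, put $w_j=s_j^2/H$ and define the effective rank of order $m$ by
$$d=\Big(\sum_jw_j^m\Big)^{-1/(m-1)} .$$
The quantity proposed in [23] is the case $m=2$. For every $m$, we have $1/w_1\le d\le\operatorname{rank}C$. Let
$$v=\sum_jw_j\{(dw_j)^{m-1}-1\}^2,\qquad u=s_1(dw_1)^{m-1},\qquad N=nH .$$
Thus $v=0$ exactly when the nonzero singular values are equal. For operators, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Hilbert–Schmidt inner product and norm.

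Let $\kappa=\sup\|\phi\|\sup\|\psi\|$. To remove the unknown means, pair the observations:
$$Z_i=\tfrac12\{\phi(X_{2i-1})-\phi(X_{2i})\}\otimes\{\psi(Y_{2i-1})-\psi(Y_{2i})\},\qquad i\le n/2 .$$
These operators are i.i.d. with mean $C$. They lie in the set $\mathcal Z$ of operators with rank at most one and norm at most $2\kappa$.

Let $f$ and $g$ be the symmetrizations of
$$\prod_{i=1}^m\langle z_{2i-1},z_{2i}\rangle\qquad\text{and}\qquad
\operatorname{tr}(z_1^*z_2\cdots z_{2m-1}^*z_{2m}).$$
For $C\ne0$, the kernel $f-t^{m-1}g$ has mean
$$H^m\{1-(t/d)^{m-1}\}. \tag{4.1}$$
For $C=0$, its mean is zero. Let $\pi_t$ be the p-value of Section 3 for this kernel, computed from the $Z_i$. Define
$$\mathcal I_n=\{t\ge1:\alpha/2<\pi_t<1-\alpha/2\}.$$

### 4.2 Exact coverage and accuracy

We measure accuracy by the probability of covering a false value. For arbitrary bounded kernels, the relevant scale is
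$$\bar\varepsilon_n=\kappa\sqrt{\frac vN}+(dw_1)^{m-1}\frac{\kappa^2}N+d^{m-1}\Big(\frac{\kappa^2}N\Big)^m. \tag{4.2}$$

A sharper scale is available in growing dimension. Call the features *standardized*, with constant $B$, if they take values in $\mathbb R^p$ and, for all matrices $M$,
$$\kappa\le Bp,\qquad \operatorname{Cov}(\phi),\operatorname{Cov}(\psi)\preceq BI,\qquad
\operatorname{Var}(\phi_c^{\mathsf T}M\psi_c)\le B\|M\|^2. \tag{4.3}$$
Examples include scaled indicators for a $p\times p$ table with cell probabilities $O(p^{-2})$, trigonometric features under a bounded joint density, and the sign model of Section 4.3. Put
$$\varepsilon_n=\sqrt{\frac vN}+(1+u)\frac pN+d^{m-1}\Big(\frac pN\Big)^m. \tag{4.4}$$

**Theorem 4.1 (Exact confidence sets).**

1. For every $n$ and every distribution with $C\ne0$,
$$\mathbb P(d\in\mathcal I_n)=1-\alpha .$$
If $C=0$, each $t\ge1$ is covered with probability $1-\alpha$.

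2. Let $C\ne0$ and $\Delta=\min\{1,|\log(t/d)|\}$. For constants $c,K>0$ depending only on $m$,
$$\mathbb P(t\in\mathcal I_n)\le(K/\alpha)\exp\{-c(\Delta/\bar\varepsilon_n)^{1/(8m)}\}.$$

3. If (4.3) holds and $n\ge p(\log n)^{2m-1}$, the same bound holds with $\varepsilon_n$ in place of $\bar\varepsilon_n$. The constants then depend only on $m$ and $B$.

Part 1 follows from (4.1) and Theorem 3.1. Parts 2 and 3 are proved in Appendix C. The construction does not use $B$ or any information about the spectrum.

For fixed kernels and bounded $d$, part 2 covers both cases left open in [23]. Near independence, $\bar\varepsilon_n\to0$ as soon as $nH\to\infty$. At equal nonzero singular values, the first term of (4.2) vanishes, and the accuracy improves from $(nH)^{-1/2}$ to $(nH)^{-1}$.

### 4.3 A matching lower bound at each spectrum

Let $X$ and $Y$ take values in the ball of radius $\sqrt p$ in $\mathbb R^p$, and use linear kernels. The following distribution $P_s$ is the $p$-dimensional version of the numerical example in [23].

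Let $X$ be uniform on $\{-1,1\}^p$. Let $Y_j=X_j\eta_j$, where the $\eta_j$ are independent signs with means $s_j$, independent of $X$. Then $C=\operatorname{diag}(s)$. When $s_1\le1/2$, condition (4.3) holds with $B=2$.

**Theorem 4.2 (Optimality).** For every $\delta>0$ there are $c>0$ and $p_0$, depending only on $m$ and $\delta$, with the following property. Let $p\ge p_0$ and $n\ge\max\{p,\,p(\log n)^{2m-1}\}$. Let $1/2\ge s_1\ge\cdots\ge s_p\ge0$ be any nonzero spectrum. Then there is a value $t$ with
$$|\log(t/d)|\ge c\min(1,\varepsilon_n)$$
such that any confidence set having coverage at least $1-\alpha$ for all distributions with $C\ne0$ contains $t$ with $P_s$-probability at least $1-\alpha-\delta$.

The proof, in Appendix D, identifies the source of each term in (4.4).

- The term $\sqrt{v/N}$ comes from a small change in the singular values.
- The term $p/N$ comes from an undetectable perturbation spread over many entries of $C$.
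- The term $up/N$ comes from a rare observation aligned with the leading direction.
- The last term comes from one additional direction that is too weak to detect.

### 4.4 Counting directions without estimating them

Suppose that $C$ has $d$ nonzero singular values, all equal to $s\le1/2$. Then $v=0$ and $u=s$, so
$$\varepsilon_n\asymp\frac1d\Big\{\frac p{ns^2}+\Big(\frac p{ns^2}\Big)^m\Big\}.$$
Within the range of Theorems 4.1 and 4.2, vanishing relative error is therefore attainable if and only if
$$n\gg\frac p{s^2d^{1/m}} .$$
The order $m=2$ is the least demanding choice.

Two other thresholds provide a comparison. The unbiased HSIC estimator has null standard deviation of order $p/n$, so it detects the dependence when $n\gg p/(s^2d)$. Estimating the directions consistently requires $n\gg p/s^2$, even for Gaussian data [6]. The counting threshold $p/(s^2\sqrt d)$ is the geometric mean of the two.

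For example, take $m=2$, $n=p^2$, and $s^2=p^{-1}d^{-1/4}$, with $d\to\infty$. Then $ns^2/p\to0$, yet $d$ is determined to relative accuracy of order $d^{-1/2}$.

## 5. Discussion

Subset margins contain enough information to calibrate a bounded U-statistic exactly. The calibration needs neither a permutation symmetry nor knowledge of the dominant Hoeffding component. For effective rank with standardized features, it costs only a constant factor in accuracy relative to the best valid procedure.

The results concern statistical limits, and several practical questions remain. The constants are large. The statistic averages over all splits and maximizes over added observations, and we give no fast algorithm for it. The confidence sets need not be intervals. Finally, coverage holds for all bounded kernels, but the matching lower bound is proved for standardized features of equal dimension. The sharp dependence on decaying kernel eigenvalues remains open.

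## Appendix A. The scale of a random half (Lemma 2.1)

We use Bonami's inequality [16, Theorem 9.21]. A polynomial $q$ of degree at most $k$ in independent uniform signs satisfies
$$\|q\|_{L^a}\le(a-1)^{k/2}\|q\|_{L^2},\qquad a\ge2. \tag{A.1}$$
The idea is to find a level of margins that dominates the higher levels and has no influential label. It resembles the regularity arguments for low-degree polynomials in [4].

*Choice of a level.* For $0\le j\le r$ and $\zeta\in\mathcal Z^j$, write
$$a_J^\zeta=S_{h^\zeta}([b];J),\qquad W_l(\zeta)=\sum_{|J|=l}(a_J^\zeta)^2 .$$
These vanish when $j+l>r$. Fix $x\ge1$. Choose $(j,\zeta,l)$ so that $x^{2j+l}W_l(\zeta)$ is at least half its supremum over all such triples. That supremum is finite and positive.

Put $W=W_l(\zeta)$ and $a_J=a_J^\zeta$. The choice gives
$$\rho_h([b])^2\le2(r+1)x^{2r}W,\qquad \sum_{l'>l}W_{l'}(\zeta)\le2rW/x. \tag{A.2}$$

Suppose $l\ge1$. Fix a label $i$ and let $\zeta'=(\zeta,Z_i)$. For $J\ni i$,
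$$a_J=a^{\zeta'}_{J\setminus\{i\}}-a^{\zeta'}_J .$$
Indeed, the right side sums $h^{\zeta'}$ over the subsets that contain $J\setminus\{i\}$ and omit $i$. The choice of $(j,\zeta,l)$ now gives
$$\sum_{J\ni i,\ |J|=l}a_J^2\le2W_{l-1}(\zeta')+2W_l(\zeta')\le8W/x. \tag{A.3}$$
For $l=0$, the left side is zero.

*Concentration at that level.* Let $A$ be a uniform subset of $[b]$, with signs $\xi_i$ as in Section 2. For $J\subseteq A$ with $|J|=l$,
$$S_{h^\zeta}(A;J)=2^{-(r-j-l)}\sum_{J'\supseteq J}a_{J'}\xi_{J'\setminus J}.$$
The triangle inequality therefore gives $\rho_h(A)\ge2^{-r}(G^{1/2}-R^{1/2})$, where
$$G=\sum_{J\subseteq A,\ |J|=l}a_J^2,\qquad
R=\sum_{|J|=l}\Big(\sum_{J'\supsetneq J}a_{J'}\xi_{J'\setminus J}\Big)^2 .$$

The variable $G$ is a polynomial of degree at most $r$ in the signs, with mean $2^{-l}W$. Disjoint sets contribute independent terms, so (A.3) gives
$$\operatorname{Var}(G)\le\sum_{\substack{|J|=|J'|=l\\J\cap J'\ne\varnothing}}a_J^2a_{J'}^2\le8rW^2/x .$$
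By (A.2), $\mathbb ER\le2^{r+1}rW/x$. Apply (A.1) to $G-\mathbb EG$ and to each inner sum in $R$. This yields
$$\|G-\mathbb EG\|_{L^{4r+2}}\lesssim Wx^{-1/2},\qquad \|R\|_{L^{4r+2}}\lesssim W/x .$$

Outside an event of probability $\lesssim x^{-(2r+1)}$, we thus have $G\ge\mathbb EG/2$ and $R\le\mathbb EG/8$. In that case $\rho_h(A)^2\gtrsim W$. By (A.2), there is a constant $K'$ depending only on $r$ such that
$$\mathbb P_A\{\rho_h([b])^2/\rho_h(A)^2>K'x^{2r}\}\le K'x^{-(2r+1)},\qquad x\ge1 .$$
Integrating this tail bound proves the lemma. ∎

## Appendix B. The bound for exact tests (Proposition 3.2)

The function $\beta-\alpha$ is a polynomial in $P$. Since $\theta$ changes sign, its zero set separates the open simplex and has codimension one. The common zeros of two coprime polynomials have codimension at least two. As $\theta$ is irreducible, it follows that $\beta-\alpha=\lambda\theta$ for some polynomial $\lambda$. Divisibility arguments of this kind are used in [13, 15].

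Fix $P$ with $\lambda(P)\theta(P)\ne0$. Let $\Gamma=(\Gamma_1+\mathrm i\Gamma_2)/\sqrt{2n}$, where $\Gamma_1$ and $\Gamma_2$ are independent centered Gaussian vectors with covariance $\operatorname{diag}(P)-PP^{\mathsf T}$. For a symmetric kernel $q$ of order $k$, with Hoeffding components $q_j$, Wick's formula gives
$$\mathbb E\Big|\int q\,d(P+\Gamma)^{\otimes k}\Big|^2=\sum_{j=0}^k\binom kj^2\frac{j!}{n^j}\,\mathbb Eq_j^2 .$$

First let $q$ be the symmetrized test function minus $\alpha$, with $k=n$. Since $\binom nj j!\le n^j$,
$$\mathbb E|\beta(P+\Gamma)-\alpha|^2\le\sum_j\binom nj\mathbb Eq_j^2=\mathbb Eq^2\le1 .$$
Next let $q=h$. Comparison with (2.1) gives $\mathbb E|\theta(P+\Gamma)|^2\gtrsim\mathbb EU_n^2$.

The Carbery–Wright inequality [3, Theorem 8] states that a nonzero real polynomial $G$ of degree at most $k$ in independent Gaussian variables satisfies
$$\mathbb P(|G|\le x\,\mathbb E|G|)\le Kkx^{1/k},$$
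with $K$ universal. Applied to $G=|\theta(P+\Gamma)|^2$, it gives
$$\exp\{\mathbb E\log|\theta(P+\Gamma)|\}\gtrsim(\mathbb EU_n^2)^{1/2}.$$

Finally, $z\mapsto\log|\lambda(P+z\Gamma)|$ is subharmonic, and the law of $\Gamma$ is invariant under multiplication by $e^{\mathrm i\vartheta}$. Hence
$$\log|\lambda(P)|\le\mathbb E\log|\beta(P+\Gamma)-\alpha|-\mathbb E\log|\theta(P+\Gamma)| .$$
The first term on the right is nonpositive by Jensen's inequality. Thus $|\lambda(P)|\lesssim(\mathbb EU_n^2)^{-1/2}$, as required. ∎

## Appendix C. Accuracy of the confidence sets (Theorem 4.1)

In part 2, rescale so that $\kappa=1$, and put $\tau^2=1/b$. In part 3, put $\tau^2=p/b$. Let $\varepsilon$ denote $\bar\varepsilon_n$ or $\varepsilon_n$, respectively. We may assume $\varepsilon\le\Delta\le1$, since the claim is otherwise trivial. We bound $\sigma_b$ for $4m\le b\le n$.

### C.1 Standard deviations

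Let $h$ be a linear combination of $f$ and $g$. It is multilinear, so
$$h_j(z_1,\ldots,z_j)=h(z_1-C,\ldots,z_j-C,C,\ldots,C).$$
Let $\nabla_j$ be the operator that represents the linear functional $h(\cdot,E_2,\ldots,E_j,C,\ldots,C)$.

In part 2, let the $E_i$ range over operators with $\|E_i\|\le b^{-1/2}$, and take suprema in the bounds below.

In part 3, let the $E_i$ be independent matrices with i.i.d. $N(0,1/b)$ entries, and take $L^2$ norms. Expanding $Z_1$ into four terms and using (4.3) gives $\operatorname{Var}\langle M,Z_1\rangle\lesssim\|M\|^2$. To bound $\mathbb Eh_j^2$, we may therefore replace the arguments $Z_i-C$ one at a time by standard Gaussian matrices, at the cost of a constant.

In both cases, (2.1) yields
$$\operatorname{sd}(U_b)\lesssim\max_jb^{-1/2}\|\nabla_j\| .$$

*The linear term.* For $h=f-d^{m-1}g$,
$$\nabla_1=H^{m-1}C-d^{m-1}C(C^*C)^{m-1},\qquad \|\nabla_1\|=H^{m-1/2}\sqrt v. \tag{C.1}$$
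For $h=f$, we have $\|\nabla_1\|=H^{m-1/2}$.

*Higher terms of $f$.* The quantities $b^{-1/2}\|E_i\|$ and $|\langle E_i,E_{i'}\rangle|$, $i\ne i'$, are at most $\tau^2$. The quantities $b^{-1/2}\|C\|$ and $|\langle E_i,C\rangle|$ are at most $(H/b)^{1/2}\le\tau H^{1/2}$.

Thus $b^{-1/2}\|\nabla_j\|$ is bounded by an average of products of $m$ factors, each equal to $H$, $\tau H^{1/2}$, or $\tau^2$, with total degree $j$ in $\tau$. For $j\ge2$,
$$b^{-1/2}\|\nabla_j\|\lesssim\tau^2(H+\tau^2)^{m-1}. \tag{C.2}$$

*Higher terms of $g$.* Here $\nabla_j$ is an average of products of $2m-1$ operators. Of these, $j-1$ are distinct $E_i$ and the rest are $C$, up to adjoints. Let $j\ge2$.

In part 2, bound one $E_i$ in Hilbert–Schmidt norm and all other factors in operator norm. This gives
$$d^{m-1}b^{-1/2}\|\nabla_j\|\lesssim d^{m-1}\tau^2(s_1+\tau)^{2m-2}. \tag{C.3}$$

In part 3, use Hölder's inequality for the Schatten norm of index $4m-2$. Let $y$ be this norm of $C$, and put $e=\tau p^{1/(4m-2)}$. The corresponding norm of $E_i$ is $\lesssim e$, because $\|E_i\|_{\rm op}\lesssim\tau$ in $L^2$. Hence
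$$\|\nabla_j\|\lesssim y^{2m-2}e+e^{2m-1}.$$
The definitions give
$$d^{m-1}y^{2m-1}=H^{m-1/2}\sqrt{1+v},\qquad b^{-1/2}e^{2m-1}=\tau^{2m}.$$

If $v\ge1$, use $y^{2m-2}e\le y^{2m-1}+e^{2m-1}$. If $v<1$, then $d\le p$ gives
$$d^{m-1}y^{2m-2}e\lesssim H^{m-1}d^{(m-1)/(2m-1)}e\le H^{m-1}\tau\sqrt p .$$
In either case,
$$d^{m-1}b^{-1/2}\|\nabla_j\|\lesssim H^{m-1/2}\sqrt{v/b}+H^{m-1}\tau^2+d^{m-1}\tau^{2m}. \tag{C.4}$$

### C.2 Added observations

For $A\subseteq[b]$, with sums over $i\in A$, put
$$R(A)=\kappa+\Big\|\sum Z_i\Big\|_{\rm op}+\Big\|\sum Z_iZ_i^*\Big\|_{\rm op}^{1/2}+\Big\|\sum Z_i^*Z_i\Big\|_{\rm op}^{1/2}.$$
Let $\nu=\tau$ in part 2, and let $\nu=\tau\sqrt{\log2p}+\tau^2\log2p$ in part 3. We claim that
$$\|R(A)\|_{L^{4m}}\lesssim b(s_1+\nu). \tag{C.5}$$

In part 2, the last two terms of $R(A)$ are at most $2\sqrt b$. The Hilbert-valued sum $\sum(Z_i-C)$ has bounded independent centered terms, so its $L^{4m}$ norm is $\lesssim\sqrt b$.

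In part 3, use the matrix Bernstein inequality [21, Theorem 1.6]. Let $M_i$ be independent centered $p\times p$ matrices with $\|M_i\|_{\rm op}\le a$. Suppose that $\sum\mathbb EM_iM_i^*$ and $\sum\mathbb EM_i^*M_i$ have operator norm at most $\varsigma^2$. Then
$$\mathbb P\Big(\Big\|\sum M_i\Big\|_{\rm op}\ge x\Big)\le2p\exp\Big\{-\frac{x^2}{2\varsigma^2+2ax/3}\Big\}.$$
For $M_i=Z_i-C$, condition (4.3) gives $a\lesssim p$ and $\varsigma^2\lesssim bp$. The matrices $Z_iZ_i^*$ and $Z_i^*Z_i$ have means of operator norm $\lesssim p$. After centering, they satisfy $a\lesssim p^2$ and $\varsigma^2\lesssim bp^3$. Integrating the tails proves (C.5).

*The kernel $g$.* For every $j\ge1$ and $\zeta\in\mathcal Z^j$, we show that
$$|S_{g^\zeta}(A)|\lesssim\kappa R(A)^{2m-1}. \tag{C.6}$$
Each trace contains an added operator $z$ of rank at most one, and $|\operatorname{tr}(zM)|\le2\kappa\|M\|_{\rm op}$. It remains to bound the operator norm of a product of $2m-1$ factors summed over distinct sample labels. We follow a device from [18].

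By Möbius inversion, this sum is a bounded linear combination of sums indexed by partitions of the positions. In each such sum, labels within a block are equal and labels in different blocks are unrestricted. A singleton block contributes $\sum Z_i$ or its adjoint.

Give each larger block its own tensor factor $\mathbb R^b$, with matrix units $e_{ij}$. Replace its first, intermediate, and last positions by
$$\sum_iZ_i\otimes e_{1i},\qquad \sum_iZ_i\otimes e_{ii},\qquad \sum_iZ_i\otimes e_{i1},$$
using $Z_i^*$ where the product requires it. The product of all factors is then the desired sum, tensored with copies of $e_{11}$. Every factor has operator norm at most $2R(A)$. This proves (C.6).

By (2.2), (C.5), and Markov's inequality, with probability at least $3/4$,
$$b^{-2m}\rho_g^+(A)\lesssim(\kappa/b)(s_1+\nu)^{2m-1}. \tag{C.7}$$

*The kernel $f$.* We first show that the symmetrized product $q$ of kernels $q_1$ and $q_2$ on disjoint arguments satisfies
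$$Q_q(A)\lesssim Q_{q_1}(A)\,Q_{q_2}(A). \tag{C.8}$$
By inclusion–exclusion on the overlap, $S_q(A;J)$ is a constant multiple of
$$\sum_{J_1\sqcup J_2=J}\ \sum_{J_0\subseteq A}(-1)^{|J_0|}S_{q_1}(A;J_1\cup J_0)\,S_{q_2}(A;J_2\cup J_0).$$
Apply the Cauchy–Schwarz inequality in $J_0$, and sum over $J_1$ and $J_2$. A set of size $k$ has $3^k$ representations as $J_1\cup J_0$, so (C.8) follows.

For $j\ge1$, the kernel $f^\zeta$ is an average of symmetrized products of $m$ inner products. At least one of them contains an added operator. Each such factor has $Q^{1/2}\lesssim\kappa R(A)$, because the added operator has rank at most one. Every other factor is the kernel $\langle z_1,z_2\rangle$. For that kernel, (2.3) and the estimates of Section C.1 give $\mathbb EQ\lesssim b^4(H+\tau^2)^2$.

Put $\mu=\kappa(s_1+\nu)/b$. Then, with probability at least $3/4$,
$$b^{-2m}\rho_f^+(A)\lesssim\mu(\mu+H+\tau^2)^{m-1}. \tag{C.9}$$

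### C.3 Completion of the proof

Each of the resulting bounds on $\operatorname{sd}(U_b)$ and $\omega_b$ is at most $(n/b)^{2m}$ times its value at $b=n$. At $b=n$, the assumptions give
$$\tau^2\le\varepsilon H,\qquad \kappa/n\lesssim\tau^2,\qquad s_1+\nu\lesssim1,\qquad \nu^{2m-1}\lesssim\tau^{2m-2}.$$
In part 3, the last inequality uses $n\ge p(\log n)^{2m-1}$.

At $b=n$, the bounds (C.2) and (C.9) are therefore $\lesssim H^{m-1}\tau^2$. Multiplying (C.7) by $d^{m-1}$ gives a bound $\lesssim uH^{m-1}\tau^2+d^{m-1}\tau^{2m}$. Together with (C.1), (C.3), and (C.4), this shows that every term for $f-d^{m-1}g$ is $\lesssim H^m\varepsilon$. Every term for $f$ is $\lesssim H^m\sqrt\varepsilon$.

Now put $\gamma=(t/d)^{m-1}$ and write
$$f-t^{m-1}g=\gamma(f-d^{m-1}g)+(1-\gamma)f .$$
This kernel has mean $\theta=(1-\gamma)H^m$, and $\gamma/|1-\gamma|\le2/\Delta$. The bounds (C.7) and (C.9) hold together with probability at least $1/2$. The triangle inequality gives
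$$\frac{\sigma_b}{|\theta|}\lesssim\Big(\frac nb\Big)^{2m}\Big(\frac\varepsilon\Delta+\sqrt\varepsilon\Big)\lesssim\Big(\frac nb\Big)^{2m}\sqrt{\frac\varepsilon\Delta}.$$

Let $L_0=\lfloor c'(\Delta/\varepsilon)^{1/(8m)}\rfloor$ for a small constant $c'$. Since $\varepsilon\gtrsim1/n$, every block $l\le L_0$ has $b_l\ge4m$ and $n/b_l\lesssim l^2$. Hence $\sigma_{b_l}\le|\theta|$ for these blocks, and part 2 of Theorem 3.1 completes the proof. ∎

## Appendix D. The lower bound (Theorem 4.2)

We may assume $\varepsilon_n\le1$. Otherwise, increase $n$ to the first value at which this holds. At that value $\varepsilon_n\ge2^{-m}$, and laws that are close for the larger sample are also close for the smaller one. Below we use only $n\ge p(\log n)^2$, which is preserved. Note that $H\ge p/n$ and $\varepsilon_n\ge1/n$.

### D.1 Undetectable perturbations

Let $D$ be a matrix of one of the following three types:

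- **(a)** diagonal, with $\|D\|=n^{-1/2}$;
- **(b)** equal to $(p/n)e_1e_1^{\mathsf T}$;
- **(c)** symmetric or antisymmetric, with zero diagonal and $|D_{ij}|\le(np)^{-1/2}$.

In every case $\|D\|^2\le p/n\le H$.

**Claim.** There is $x_0=x_0(\delta)\in(0,1/2]$ with the following property. For $0\le x\le x_0$, there is a mixture of $n$-fold product laws within total variation distance $\delta$ of $P_s^{\otimes n}$. Its components have a common effective rank, whose logarithm is within $O(n^{-3})$ of that of $C+xD$.

*Type (a).* Use the sign model with means $s_j+xD_{jj}$. The chi-square divergence of its $n$-fold product from $P_s^{\otimes n}$ is at most $e^{4x^2/3}-1$.

*Type (b).* Contaminate $P_s$, with weight $x/(n+x)$, by the uniform law on $\pm(\sqrt pe_1,\sqrt pe_1)$. The cross-covariance is proportional to $C+xD$. The total variation distance between the products is at most $x$.

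*Type (c).* We use a random-sign mixture in the manner of [9]. Under $P_s$, for $i\ne j$, the variable $X_iY_j$ has mean zero and variance one. It has covariance $s_is_j$ with $X_jY_i$, and it is uncorrelated with every other entry of $XY^{\mathsf T}$. Taking the sign for which $D^{\mathsf T}=\pm D$, put
$$L(X,Y)=x\sum_{i\ne j}\frac{D_{ij}X_iY_j}{1\pm s_is_j}.$$
Then $\mathbb EL=0$ and $\mathbb E(L\,XY^{\mathsf T})=xD$.

For a uniform sign vector $\xi$, let $L_\xi$ be obtained by multiplying both $X_j$ and $Y_j$ by $\xi_j$ for each $j$. This operation preserves $P_s$ and the singular values of any cross-covariance. For an independent copy $\xi'$,
$$G:=\mathbb E_{P_s}(L_\xi L_{\xi'})=x^2\sum_{i\ne j}\frac{D_{ij}^2\,\xi_i\xi_i'\xi_j\xi_j'}{1\pm s_is_j}.$$
This is a centered quadratic polynomial in the signs $\xi_i\xi_i'$, with $\|G\|_{L^2}\lesssim x^2/n$.

Consider the signed density $\mathbb E_\xi\prod_{k\le n}(1+L_\xi)$, where the $k$th factor is evaluated at the $k$th observation. By (A.1), its squared $L^2(P_s^{\otimes n})$ distance from one is, for small $x$,
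$$\mathbb E(1+G)^n-1\le\sum_{k\ge2}\frac{(nk\|G\|_{L^2})^k}{k!}\lesssim x^4 .$$

It remains to make the density nonnegative. Given $\eta$, the variable $L$ is a quadratic polynomial in the signs $X_j$, with $L^2$ norm $\lesssim x\sqrt{p/n}\le x/\log n$. For small $x$, inequality (A.1) with $a=\lceil5\log n\rceil$ gives
$$\mathbb E|L|\mathbf 1\{|L|>1/2\}\le n^{-5}.$$
Let $\bar L$ be $L\mathbf 1\{|L|\le1/2\}$ minus its mean. Then $1+\bar L$ is a probability density, and $\mathbb E|L-\bar L|\le2n^{-5}$. Replacing $L$ by $\bar L$ changes the mixture by $O(n^{-4})$ in total variation.

Since $\bar L$ is even under $(X,Y)\mapsto(-X,-Y)$, both means remain zero. The cross-covariance differs from $C+xD$ by at most $2pn^{-5}\le2n^{-4}$ in Hilbert–Schmidt norm. The effective rank is a fixed power of a ratio of two Schatten norms. At $C+xD$, both norms are at least $\frac12\sqrt{H/p}\ge\frac12n^{-1/2}$. Its logarithm therefore changes by $O(n^{-3})$, which proves the claim.

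### D.2 The change in effective rank

Define
$$F(M)=\|M\|^{2m}-d^{m-1}\operatorname{tr}\{(M^{\mathsf T}M)^m\},$$
so that $F(C)=0$. We show that, for some admissible $D$, the polynomial $x\mapsto F(C+xD)$ has a coefficient of magnitude $\gtrsim H^m\varepsilon_n$.

*The term $\sqrt{v/N}$.* If $v>0$, take $D$ of type (a) parallel to the diagonal matrix in (C.1). The linear coefficient is $2mH^m\sqrt{v/N}$.

*The term $up/N$.* For type (b), the linear coefficient has magnitude $2mH^m(u-s_1)p/N$. The remainder $s_1p/N$ is covered by the next case.

*The term $p/N$.* Put $y_j=(dw_j)^{1/2}$. For type (c), the coefficient of $x^2$ is
$$mH^{m-1}\sum_{i\ne j}D_{ij}^2\{1-q_\pm(y_i,y_j)\}.$$
Here $q_\pm$ are homogeneous polynomials of degree $2m-2$ that depend only on $m$ and the sign. This form holds because $C$ is diagonal, so each second-order term of the trace equals $\pm\sum s_i^ks_j^{2m-2-k}D_{ij}^2$ for some $k$. Evaluating the trace at a multiple of the identity gives
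$$q_+(y,y)=(2m-1)y^{2m-2},\qquad q_-(y,y)=y^{2m-2}.$$
For each $y$, at least one of these differs from one by $1/2$ or more.

Since $\sum y_j^2=d\le p$, at least half of the $y_j$ lie in $[0,\sqrt2]$. Divide this range into finitely many intervals, such that $q_\pm$ vary by at most $1/4$ when both arguments stay in one interval. The number of intervals depends only on $m$, so one of them contains $\gtrsim p$ of the $y_j$.

For a suitable choice of sign, $1-q_\pm$ has constant sign and magnitude at least $1/4$ on that interval. Take $|D_{ij}|=(np)^{-1/2}$ for distinct indices in this group, and zero elsewhere. For $p\ge p_0$, the coefficient has magnitude $\gtrsim H^{m-1}p/n=H^mp/N$.

*The term $d^{m-1}(p/N)^m$.* If $d<2$, this term is $\lesssim p/N$. Otherwise take $D=(\mathbf 1\mathbf 1^{\mathsf T}-I)/\sqrt{np}$, which is of type (c). The leading coefficient is $F(D)$, and for $p\ge p_0$,
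$$-F(D)\ge\Big(\frac{p-1}n\Big)^m\{d^{m-1}(1-1/p)^m-1\}\gtrsim H^md^{m-1}(p/N)^m .$$

*Conclusion.* All norms on polynomials of degree at most $2m$ are equivalent. Hence some admissible $D$ and some $x\in[0,x_0]$ satisfy
$$|F(C+xD)|\ge c_1H^m\varepsilon_n,$$
where $c_1$ depends only on $m$ and $\delta$. Let $d'$ be the effective rank of $C+xD$. Then
$$F(C+xD)=\|C+xD\|^{2m}\{1-(d/d')^{m-1}\},\qquad \|C+xD\|^2\le4H .$$
It follows that $|\log(d'/d)|\ge c_2\varepsilon_n$.

Let $t$ be the common effective rank of the mixture components in the claim. Since $\varepsilon_n\ge1/n$ and $n\ge p_0$, we have $|\log(t/d)|\ge c_2\varepsilon_n/2$ when $p_0$ is large enough. A valid confidence set contains $t$ with probability at least $1-\alpha$ under the mixture. It therefore does so with probability at least $1-\alpha-\delta$ under $P_s$. ∎
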